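# Approximating the Cost of a Metric k-Nearest Neighbor Graph with Optimal Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be the $k$-nearest neighbor graph of an $n$-point metric space $(X,d)$ that is accessed through a distance oracle. We determine the number of queries needed to estimate $\mathtt{cost}(G)$, the total edge length of $G$. Our bounds are tight up to logarithmic factors for all $n$, $k$ and $\varepsilon$, and up to constant factors for most values.

We first give a $(1\pm\varepsilon)$-approximation in time $O\big(n^2/k+n\log^2(2k)/(\varepsilon^2k)\big)$. For every $\varepsilon\ge\log(2k)/\sqrt n$ this is the optimal $O(n^2/k)$, with no dependence on $\varepsilon$. The previous bound, due to Czumaj and Sohler, was $O(n^2\log n/(\varepsilon^2k))$. Next, we achieve error $\varepsilon(\mathtt{cost}(G)+\mathtt{mst}(X))$, where $\mathtt{mst}(X)$ is the weight of a minimum spanning tree, in time $O\big(n(k^{3/2}+k\log(n/k))/\varepsilon^2\big)$. The previous bound was $O(nk^{3/2}\log^3n\log^2k/\varepsilon^6)$.

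We also raise the lower bound for the second problem from $\Omega(\min\{nk^{3/2}/\varepsilon,n^2/k\})$ to $\Omega(\min\{nk^{3/2}/\varepsilon^2,n^2/k\})$, and show that both problems need $\Omega(\min\{n/(\varepsilon^2k),n^2\})$ queries.

**Key words.** sublinear algorithms, nearest neighbors, query complexity

## 1. Introduction

The *$k$-nearest neighbor ($k$-NN) graph* $G$ of a metric space $(X,d)$ has a directed edge from each point to each of the $k$ other points closest to it. Building it is a common first step in clustering and manifold learning. Its total edge length $\mathtt{cost}(G)$ is also of direct use, since statistics of this kind estimate entropy and intrinsic dimension [8].

If the metric is available only through distance queries, constructing $G$ takes $\Theta(n^2)$ of them. Czumaj and Sohler [10] showed that far fewer suffice to estimate $\mathtt{cost}(G)$. For constant accuracy $\varepsilon$, their bounds are tight up to polylogarithmic factors. As $\varepsilon$ decreases, the upper and lower bounds separate by factors as large as $\varepsilon^{-5}$. This paper removes these polynomial gaps and, for most parameters, the logarithmic ones too.

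### 1.1. Our results

Write $C=\mathtt{cost}(G)$ and $M=\mathtt{mst}(X)$. Throughout, $1\le k<n$, $0<\varepsilon<\frac12$ and $0\le\eta\le\varepsilon$. A number $\widehat C$ is an *$(\varepsilon,\eta)$-estimate* if
$$|\widehat C-C|\le\varepsilon C+\eta M .$$
An algorithm must return such an estimate with probability at least $\frac23$. The cases $\eta=0$ and $\eta=\varepsilon$ are the two problems of [10], which has the best previous bounds that we know of:

| Error | Upper bound in [10] | Lower bound in [10] |
|---|---|---|
| $\varepsilon C$ | $O\big(\frac{n^2\log n}{\varepsilon^2k}\big)$ | $\Omega\big(\frac{n^2}{k}\big)$ |
| $\varepsilon(C+M)$ | $O\big(\frac{nk^{3/2}\log^3n\log^2k}{\varepsilon^6}\big)$ | $\Omega\big(\min\{\frac{nk^{3/2}}{\varepsilon},\frac{n^2}{k}\}\big)$ |

The proof of the first upper bound actually gives $O((\log n+\varepsilon^{-2})n^2/k)$. Our first theorem shows that neither $\log n$ nor $\varepsilon^{-2}$ has to multiply $n^2/k$.

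**Theorem 1.1.** *Algorithm* LargeK *computes an $(\varepsilon,0)$-estimate in time*
$$O\Big(\frac{n^2}{k}+\frac{n\log^2(2k)}{\varepsilon^2k}\Big).$$

For example, if $k=\sqrt n$ and $\varepsilon=n^{-1/4}$, the earlier bounds are no better than quadratic, while Theorem 1.1 gives the optimal $O(n^{3/2})$. Our second algorithm is for small $k$.

**Theorem 1.2.** *For $\eta>0$, algorithm* SmallK *computes an $(\varepsilon,\eta)$-estimate in time*
$$O\Big(\frac{n\,\big(k^{3/2}+k\log(n/k)\big)}{\varepsilon\eta}\Big).$$

For $\eta=\varepsilon$ this replaces $\varepsilon^{-6}$ by $\varepsilon^{-2}$. If $k\ge\log^2n$, it also removes all five logarithmic factors. The next theorem shows that $\varepsilon^{-2}$ is necessary. We read $1/\eta$ as $\infty$ when $\eta=0$.

**Theorem 1.3.** *Computing an $(\varepsilon,\eta)$-estimate requires $\Omega\big(\min\{\frac{nk^{3/2}}{\varepsilon\eta},\frac{n^2}{k}\}\big)$ queries.*

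The second term of Theorem 1.1 is also necessary, apart from its logarithmic factor.

**Theorem 1.4.** *Computing an $(\varepsilon,\eta)$-estimate requires $\Omega\big(\min\{\frac{n}{\varepsilon^2k},n^2\}\big)$ queries.*

Together with the algorithm that reads all distances, the four theorems give the following.

**Corollary 1.5.** *Let*
$$Q=\min\Big\{\frac{nk^{3/2}}{\varepsilon\eta},\ \ \frac{n^2}{k}+\frac{n}{\varepsilon^2k},\ \ n^2\Big\}.$$
*The time and query complexity of computing an $(\varepsilon,\eta)$-estimate is $\Omega(Q)$ and $O(Q\log^2n)$. It is $\Theta(Q)$ if $\varepsilon\ge\log(2k)/\sqrt n$ and either $\eta=0$ or $k\ge\log^2n$.*

In particular, for $\eta=\varepsilon\ge(\log n)^{5/2}/\sqrt n$, the worst case over $k$ is $\Theta(n^{8/5}/\varepsilon^{4/5})$, attained near $k=(\varepsilon^2n)^{2/5}$. The bound in [10] is $\widetilde O(n^{8/5}/\varepsilon^{18/5})$.

Two gaps remain open. One is a factor $O(\log n/\sqrt k)$ when $\eta>0$ and $k<\log^2n$. The other is a factor $O(\log^2(2k))$ when $\varepsilon<\log(2k)/\sqrt n$.

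### 1.2. Our techniques

**1.2.1. Algorithm for large $k$.** Let $c(u)$ be the total length of the edges leaving $u$. We choose $O(n/k)$ centers so that the distances from the points to their nearest centers sum to $O(C/k)$, and we query all distances from each center. If $u$ is at distance $\delta$ from its center $z$, then $|c(u)-c(z)|\le(k+1)\delta$. This is the Lipschitz property of the distance to a measure [5]. It remains to estimate the sum of these differences.

Computing one difference exactly takes $n$ queries. We show that, after subtracting a term that is easy to sample, the difference is $2\delta$ times the sum of the $k+1$ smallest entries of a vector in $[0,1]^n$. Such a sum has a good unbiased estimator that reads only $O((n/k)\log(2k))$ entries on average.

**1.2.2. Algorithm for small $k$.** From [10] we take two ideas: expressing $C$ through degrees in threshold graphs, and discarding vertices of high degree with samples of geometrically growing size. The algorithm of [10] then estimates degrees accurately, separately for each class of distances and degrees. This is where most of its factors of $1/\varepsilon$ and $\log n$ arise.

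We instead draw a point $v$, a rank $j$ and a radius $r$, and ask whether $v$ has fewer than $j$ neighbors within distance $r$. A sequential test discards most negative triples early. It may also discard half of the positive ones, and we cancel this bias exactly by reweighting. A trial therefore does not depend on $\varepsilon$. Repeating trials until a time budget expires also removes the need to estimate $M$.

**1.2.3. Lower bounds.** As in [10], the hard instances contain clusters of sizes $k+1$ and about $k+1-\sqrt k$. The task there is to detect the smaller clusters. Here the task is to count them up to the square root of their number.

We hide $m$ such clusters in $m$ random groups of equal size, so that each group encodes one bit. We show that an algorithm with $o(nm)$ queries can be simulated while reading only $o(m)$ of the bits, which is too few to count them. Theorem 1.4 is a separate and simpler reduction from estimating the bias of a coin (cf. [3]).

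### 1.3. Further related work

Sublinear algorithms for metric problems go back to Indyk [13]. Threshold graphs were used to estimate spanning tree weight in [6, 9], and more recently single-linkage costs in [15]. For $k=n-1$, our problem is that of estimating the average distance. Chechik, Cohen and Kaplan [7] solve it with $O(n+\varepsilon^{-2})$ queries, so in that case the logarithm in Theorem 1.1 is known to be unnecessary. Lower bounds for recovering an entire partition from same-cluster queries appear in [14].

Several of our tools are standard. Lemma 3.1 is the ball-packing step of $k$-median rounding [4]. Lemma 3.2 is the analysis of Aggarwal, Deshpande and Kannan [1] for the seeding method of [2], adapted to unsquared distances. Lemma 3.4 applies multilevel Monte Carlo [11] in the randomized form of Rhee and Glynn [16]. The reweighting in Section 4 is that of Horvitz and Thompson [12].

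## 2. Preliminaries

### 2.1. Model of computation

The algorithm knows $X=\{1,\dots,n\}$. A distance query, an arithmetic operation and a uniform random draw each take constant time. The time bounds in our theorems are worst-case. Logarithms have base 2, $x_+=\max\{x,0\}$, and $\kappa$ is a sufficiently large absolute constant.

We allow distinct points to be at distance 0. In the lower bounds, the inequalities that separate the instances are strict, so 0 can be replaced by a sufficiently small positive number.

### 2.2. The cost of the $k$-NN graph

Put $K=k+1$. Let $\rho_j(v)$ be the $j$th smallest distance from $v$ to another point, and let $c(v)=\sum_{j\le k}\rho_j(v)$. Then $C=\sum_vc(v)$. Note that $c(v)$ is also the sum of the $K$ smallest values $d(v,x)$ over all $x\in X$, including $x=v$. Finally, let $\deg_r(v)=|\{u\ne v:d(u,v)\le r\}|$.

**Observation 2.1.** *Computing an $(\varepsilon,\eta)$-estimate requires $\Omega(n)$ queries.*

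*Proof.* If all distances are 0, the estimate must be 0. If one random point is moved to distance 1 from the rest, then $C\ge M=1$ and the estimate must be positive. The first $T$ queries touch that point with probability at most $2T/n$. ∎

## 3. $(1\pm\varepsilon)$-approximation of $\mathtt{cost}(G)$ in time $O\big(\frac{n^2}{k}+\frac{n\log^2(2k)}{\varepsilon^2k}\big)$

Let $L=\lceil\log K\rceil$. The algorithm is as follows; its subroutine Correction is given in Section 3.4.

> **LargeK**$(n,k,\varepsilon)$
> 1. Set $S=\{1\}$. Repeat $\lceil400n/K\rceil$ times: unless $d(u,S)=0$ for all $u$, add to $S$ a point $u$ drawn with probability proportional to $d(u,S)$.
> 2. For each $z\in S$, compute $c(z)$, $\rho_k(z)$ and a set $N_z$ of $K$ points of $X$ nearest to $z$.
> 3. For each $u$, let $z_u$ be a nearest point of $S$ and $\delta_u=d(u,z_u)$. Let $W=\sum_u\delta_u$.
> 4. If $W=0$, return $\sum_uc(z_u)$. Otherwise return $\sum_uc(z_u)$ plus the mean of $\lceil\kappa L/\varepsilon^2\rceil$ independent calls of Correction.

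Using linear-time selection, steps 1–3 take $O(n)$ time per center, and so $O(n^2/k)$ time in total.

### 3.1. Choosing the centers

**Lemma 3.1.** *There is a set $S^*\subseteq X$ with $|S^*|\le2n/K$ and $\sum_ud(u,S^*)\le4C/K$.*

*Proof.* By Markov's inequality, the closed ball $B_v$ of radius $2c(v)/K$ around $v$ has at least $K/2$ points. Scan the points in nondecreasing order of $c(v)$, and add $v$ to $S^*$ if $B_v$ is disjoint from the balls of the points already added. Disjointness gives $|S^*|\le2n/K$. Each $B_u$ meets some $B_o$ with $o\in S^*$ and $c(o)\le c(u)$, so $d(u,S^*)\le4c(u)/K$. ∎

**Lemma 3.2.** *With probability at least $\frac{19}{20}$, we have $W\le40C/K$.*

*Proof.* Partition $X$ into cells $A_o$, $o\in S^*$, according to the nearest point of $S^*$. Let $r_o$ be the average distance from $A_o$ to $o$. At any time during step 1, call the cell *served* if $d(o,S)\le4r_o$. The served cells contribute at most $\sum_o5|A_o|r_o\le20C/K$ to $\sum_ud(u,S)$.

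Consider an unserved cell, and let $h=d(o,S)>4r_o$. The cell contributes at most $|A_o|(h+r_o)\le\frac54|A_o|h$. At least half of its points are within $2r_o$ of $o$, and each of these is at distance at least $h/2$ from $S$. They thus account for at least a fifth of the cell's contribution, and adding any of them serves the cell.

Consequently, while $\sum_ud(u,S)>40C/K$, each iteration serves a new cell with probability at least $\frac1{10}$. The expected number of such iterations is at most $10|S^*|\le20n/K$. The sum never increases, so the lemma follows from Markov's inequality. ∎

### 3.2. Comparing a point with its center

For $y\in[0,1]^X$, let $F(y)$ be the sum of the $K$ smallest entries of $y$. Fix $u$ with $\delta=\delta_u>0$, and write $z=z_u$ and $t=\rho_k(z)$. Define
$$y_x=\min\Big\{1,\frac{(d(u,x)-t+\delta)_+}{2\delta}\Big\}\quad(x\in X),\qquad e_x=\frac{\min\{d(u,x),\,t-\delta\}-d(z,x)}{\delta}\quad(x\in N_z).\tag{3.1}$$
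Each of these numbers can be computed in constant time.

**Lemma 3.3.** *We have $|e_x|\le1$ for all $x\in N_z$, and*
$$c(u)-c(z)=\delta\Big(2F(y)+\sum_{x\in N_z}e_x\Big).$$

*Proof.* For $x\in N_z$, both $d(u,x)$ and $t-\delta$ are at least $d(z,x)-\delta$, and $d(u,x)\le d(z,x)+\delta$. Hence $|e_x|\le1$.

Let $N'$ be a set of $K$ points nearest to $u$. All of $N_z$ lies within $t+\delta$ of $u$, and therefore so does all of $N'$. Thus for $x\in N'$,
$$d(u,x)=(t-\delta)+2\delta y_x-(t-\delta-d(u,x))_+ .$$
Since $y_x$ is nondecreasing in $d(u,x)$, we have $\sum_{x\in N'}y_x=F(y)$.

The last term in the display vanishes outside $P=\{x:d(u,x)<t-\delta\}$. Points of $P$ satisfy $d(z,x)<t$, so $P\subseteq N_z$. In particular $|P|\le K$, and since $P$ is a ball around $u$, also $P\subseteq N'$. We may therefore sum the last term over $N_z$ instead of $N'$, which gives
$$c(u)=2\delta F(y)+\sum_{x\in N_z}\min\{d(u,x),\,t-\delta\}.$$
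Subtracting $c(z)=\sum_{x\in N_z}d(z,x)$ completes the proof. ∎

### 3.3. Approximating the sum of the $K$ smallest entries

**Lemma 3.4.** *Given query access to $y\in[0,1]^X$, one can generate in expected time $O(Ln/K)$ a random variable $Y$ with $\mathbf E[Y]=F(y)$ and $\mathbf E[Y^2]\le24(L+1)K^2$.*

*Proof.* Let $H(s)=|\{x:y_x\le s\}|$, so that $F=F(y)=\int_0^1(K-H(s))_+\,ds$. For $0\le i\le L$, let $R_i$ be a uniformly random subset of $X$ of size $m_i=\min\{n,\lceil2^in/K\rceil\}$. Put
$$H_i(s)=\frac n{m_i}\,|\{x\in R_i:y_x\le s\}|,\qquad F_i=\int_0^1(K-H_i(s))_+\,ds .$$
The value $F_i$ is $n/m_i$ times the sum of the $Km_i/n$ smallest sampled entries, the last one taken fractionally. It can be computed in time $O(m_i)$. Since $m_L=n$, we have $F_L=F$.

The variable $H_i(s)$ has mean $H(s)$ and variance at most $2^{-i}KH(s)$. We claim that
$$\mathbf E\Big[\big((K-H_i(s))_+-(K-H(s))_+\big)^2\Big]\le2^{1-i}K^2 .$$
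If $H(s)\le2K$, this follows from the variance bound. If $H(s)>2K$, the difference is at most $K$ and vanishes unless $H_i(s)<H(s)/2$. By Chebyshev's inequality, that event has probability at most $4\cdot2^{-i}K/H(s)\le2^{1-i}$. This proves the claim.

Jensen's inequality now gives $\mathbf E[(F_i-F)^2]\le2^{1-i}K^2$. Hence
$$\mathbf E[(F_i-F_{i-1})^2]\le12\cdot2^{-i}K^2 .$$
This also holds for $i=0$ if we set $F_{-1}=0$, because $0\le F_0\le K$.

Choose $i\in\{0,\dots,L\}$ with probability $2^{-i-1}$ and return $Y=2^{i+1}(F_i-F_{i-1})$. With the remaining probability return 0. The expectation telescopes to $F$. Each value of $i$ contributes at most $24K^2$ to the second moment and $O(n/K)$ to the expected time. ∎

### 3.4. Proof of Theorem 1.1 about the performance of LargeK

> **Correction**
> 1. Draw $u$ with probability $\delta_u/W$, and then draw $x$ uniformly from $N_{z_u}$.
> 2. Generate $Y$ by applying Lemma 3.4 to the vector $y$ of (3.1).
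> 3. Return $Z=W(2Y+Ke_x)$.

*Proof of Theorem 1.1.* If $\delta_u=0$ then $c(u)=c(z_u)$. So the output is exact when $W=0$. Otherwise, Lemmas 3.3 and 3.4 give, conditionally on $S$,
$$\mathbf E[Z]=C-\sum_uc(z_u),\qquad\mathbf E[Z^2]=O(LK^2W^2).$$
On the event of Lemma 3.2, the second moment is $O(LC^2)$. By Chebyshev's inequality, the error then exceeds $\varepsilon C$ with probability at most $\frac1{20}$.

After $O(n)$ preprocessing, $u$ can be drawn in constant time [17]. All calls of Correction therefore take expected time $O(nL^2/(\varepsilon^2K))$. We abort if they take 20 times this bound. The total failure probability is at most $\frac3{20}$. ∎

## 4. A faster algorithm for small $k$ with an additional error of $\eta\cdot\mathtt{mst}(X)$

In this section $\eta>0$, and we write $\beta=k^{3/2}+k\log(n/k)$.

### 4.1. The cost of a $k$-NN graph as a volume

The algorithm first computes $D=2\max_ud(1,u)$. This is at least the diameter and at most $2M$. If $D=0$ it returns 0, so assume $D>0$. Since $\rho_j(v)>r$ exactly when $\deg_r(v)<j$, we have
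$$C=\sum_v\sum_{j=1}^k\int_0^D\mathbf 1[\deg_r(v)<j]\,dr=\sum_v\int_0^D(k-\deg_r(v))_+\,dr.\tag{4.1}$$
This is a continuous form of [10, Lemma 4.1]. It presents $C$ as the volume of a subset of $X\times\{1,\dots,k\}\times[0,D]$, a space of total volume $V=nkD$.

The spanning tree enters only through the next lemma.

**Lemma 4.1.** *For every integer $i\ge1$,*
$$\Lambda(i):=\sum_v\int_0^D\mathbf 1[\deg_r(v)<i]\,dr\le2iM .$$

*Proof.* If $i\ge n$, then $\Lambda(i)=nD\le2iM$. Otherwise $\Lambda(i)=\sum_v\rho_i(v)$. Take a directed tour through $X$ of length at most $2M$. The distance $\rho_i(v)$ is at most the total length of the $i$ tour edges that follow $v$. Summing over $v$ counts each edge $i$ times. ∎

### 4.2. An auxiliary tool: A sequential test for the degree

> **Screen**$(v,j,r)$
> 1. For each power of two $s=1,2,4,\dots$ with $s\le n$:
>    - Draw $s$ new points from $X$, independently and uniformly.
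>    - Let $\widehat\Delta_s$ be $n/s$ times the number of draws $u$ with $u\ne v$ and $d(u,v)\le r$.
>    - If $\widehat\Delta_s\ge\min\{17k,\ j+5\sqrt k\,(n/s)^{2/3}\}$, reject.
> 2. Accept.

**Lemma 4.2.** *Let $1\le j\le k$ and $\Delta=\deg_r(v)$.* Screen *always takes time $O(n)$. Moreover:*

*(a) if $\Delta<j$, it accepts with probability at least $\frac12$;*

*(b) if $j+10\sqrt k\le\Delta<34k$, its expected time is $O\big(nk^{3/4}/(\Delta-j)^{3/2}\big)$;*

*(c) if $\Delta\ge34k$, its expected time is $O(n/\Delta)$.*

*Proof.* The variable $\widehat\Delta_s$ has mean $\Delta$ and variance at most $n\Delta/s$.

For (a), Chebyshev's inequality shows that $\widehat\Delta_s$ reaches the second threshold with probability at most $(s/n)^{1/3}/25$. Over all rounds this sums to at most $1/(25(1-2^{-1/3}))<\frac15$.

To reach $17k$, at least one draw must be counted, which has probability at most $x:=sk/n$. Chebyshev's inequality also bounds the probability of reaching $17k$ by $1/(256x)$. Use the first bound for $x\le\frac1{16}$ and the second for $x>\frac1{16}$. Each geometric series sums to at most $\frac18$. The total rejection probability is thus below $\frac15+\frac14$.

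For (b) and (c), we find $s_0=\Omega(1)$ such that each round with $s\ge s_0$ fails to reject with probability at most $e^{-s/(8s_0)}$. Round $2s$ is run only if round $s$ does not reject. Summing over powers of two, the expected number of draws is then at most
$$1+\sum_{s<s_0}2s+\sum_{s\ge s_0}2s\,e^{-s/(8s_0)}=O(s_0).$$
We use the Chernoff bound $\Pr[\widehat\Delta_s\le\Delta-h]\le\exp(-sh^2/(2n\Delta))$.

In case (c), the threshold is at most $\Delta/2$. Take $h=\Delta/2$ and $s_0=n/\Delta\ge1$.

In case (b), put $g=\Delta-j$ and $s_0=n(10\sqrt k/g)^{3/2}$. Then $s_0\le n$, and $s_0=\Omega(n/k^{3/4})=\Omega(1)$ because $g<34k$. For $s\ge s_0$ the threshold is at most $j+g/2=\Delta-g/2$. Also $g^2/k=100(n/s_0)^{4/3}\ge100n/s_0$. Taking $h=g/2$ gives the bound $\exp(-sg^2/(272nk))\le e^{-s/(8s_0)}$. ∎

### 4.3. Algorithm Trial and its properties

> **Trial**
> 1. Draw $(v,j,r)$ uniformly from $X\times\{1,\dots,k\}\times[0,D]$.
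> 2. If Screen$(v,j,r)$ rejects, return 0.
> 3. Compute $\deg_r(v)$ exactly. If $\deg_r(v)\ge j$, return 0.
> 4. Run independent copies of Screen$(v,j,r)$ until one accepts. Return the number of copies run in this step.

**Lemma 4.3.** *The output $Y$ of* Trial *satisfies $\mathbf E[Y]=C/V$ and $\mathbf E[Y^2]\le3C/V$. Its expected time $\tau$ satisfies both $\tau=O(n)$ and $\tau=O(n(C+\beta M)/V)$.*

*Proof.* Fix $(v,j,r)$ and let $\Delta=\deg_r(v)$.

If $\Delta\ge j$, then $Y=0$. The time is proportional to that of step 2, because step 3 is reached only after more than $n/2$ draws.

If $\Delta<j$, let $q\ge\frac12$ be the acceptance probability of Screen. With probability $q$ the output is geometric with parameter $q$, and otherwise it is 0. Its mean is 1, its second moment is $(2-q)/q\le3$, and the expected time is $O(n)$.

This proves $\tau=O(n)$, and with (4.1) it gives both moment bounds.

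Next, fix $(v,r)$ and sum the expected time over $j=1,\dots,k$. If $\Delta\ge34k$, the sum is $O(nk/\Delta)$ by Lemma 4.2(c). If $\Delta<34k$, at most $(k-\Delta)_++10\sqrt k+1$ values of $j$ exceed $\Delta-10\sqrt k$, and each costs $O(n)$. By Lemma 4.2(b), the other values together cost
$$O\Big(nk^{3/4}\sum_{g\ge10\sqrt k}g^{-3/2}\Big)=O(n\sqrt k).$$

Now sum over $v$ and integrate over $r$. Split the degrees $\Delta\ge34k$ into ranges $[i,2i)$ with $i=34k,68k,\dots$ and $i<n$. There are at most $\log(n/k)$ ranges. By (4.1) and Lemma 4.1,
$$V\tau=O(n)\cdot\Big(C+\sqrt k\,\Lambda(34k)+k\sum_i\frac{\Lambda(2i)}{i}\Big)=O\big(n(C+\beta M)\big).\qquad∎$$

### 4.4. Proof of Theorem 1.2 about the performance of SmallK

> **SmallK**$(n,k,\varepsilon,\eta)$
> 1. Compute $D$. Run independent copies of Trial, one after another, for a total time of $T=\kappa n\beta/(\varepsilon\eta)$.
> 2. If no trial has finished, return 0. Otherwise let $N$ be the largest power of two such that $N$ trials have finished.
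> 3. Return $\widehat C_N$, defined as $V$ times the mean of the first $N$ outputs.

*Proof of Theorem 1.2.* The running time is $O(T)$. The number $N$ is correlated with the outputs, so we consider an infinite sequence of trials and bound the error for all relevant $N$ at once.

Let $N_0=\lfloor T/(10\tau)\rfloor$. Since $\tau=O(n)$ and $\kappa$ is large, $N_0\ge T/(20\tau)$. By Markov's inequality, the first $N_0$ trials finish in time with probability at least $\frac9{10}$. In that case $N>N_0/2$.

Let $E=\varepsilon C+\eta M>0$. Since $\eta\le\varepsilon$, we have $E^2\ge\varepsilon\eta\,C(C+M)$. For each fixed $N'$, Lemma 4.3 and Chebyshev's inequality give
$$\Pr\big[|\widehat C_{N'}-C|>E\big]\le\frac{3CV}{N'E^2}.$$
The sum of these bounds over all powers of two $N'>N_0/2$ is at most
$$\frac{12CV}{N_0E^2}\le\frac{240\,CV\tau}{TE^2}=O\Big(\frac{n\beta\,C(C+M)}{TE^2}\Big)=O(1/\kappa).$$
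For large $\kappa$ this is at most $\frac1{10}$, so the algorithm succeeds with probability at least $\frac45$. ∎

## 5. Lower bound of $\Omega\big(\min\{\frac{nk^{3/2}}{\varepsilon\eta},\frac{n^2}k\}\big)$: Proof of Theorem 1.3

Let
$$m=\Big\lfloor\min\Big\{\frac n{4K},\ \frac{2^{-12}K^{3/2}}{\varepsilon\eta}\Big\}\Big\rfloor .$$
By Observation 2.1 we may assume $m\ge10$, and it then suffices to prove a lower bound of $\Omega(nm)$. Set
$$\ell=\Big\lfloor\frac n{2m}\Big\rfloor,\quad a=\lfloor\sqrt K\rfloor,\quad w=a(K-a),\quad b_0=\max\Big\{1,\Big\lfloor\frac1{4\varepsilon}\Big\rfloor\Big\},\quad b=\min\big\{b_0,\lfloor\sqrt{m/2}\rfloor\big\}.$$
Then $\ell\ge2K$ and $w\ge K^{3/2}/4$. Fix a set $U\subseteq X$ of $N=m\ell$ points. Note that $n/4\le N\le n/2$.

> **Construction of a random metric space from $\sigma\in\{0,1\}^m$**
> - Choose a uniformly random labeling $g:U\to\{1,\dots,m\}$ that uses every label $\ell$ times. The points with label $i$ form *group* $i$.
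> - In group $i$, color a uniformly random set of $K-a\sigma_i$ points red, and the rest blue.
> - The *clusters* are the red part of each group, the blue part of each group, and $X\setminus U$. Distances are 0 within a cluster and 1 between clusters.

There are $2m+1$ clusters, so $M=2m$. Only the red clusters with $\sigma_i=1$ have fewer than $K$ points, and each of their points has $a$ outgoing edges of length 1. Thus $C=w|\sigma|$, where $|\sigma|=\sum_i\sigma_i$.

**Claim 5.1.** *An $(\varepsilon,\eta)$-estimate distinguishes $|\sigma|=b^2$ from $|\sigma|=b^2-b$.*

*Proof.* The two costs differ by $wb$, and the two permitted errors add up to $\varepsilon(2b-1)wb+4\eta m$. Either $b=1$ or $b\le1/(4\varepsilon)$, so $\varepsilon(2b-1)\le\frac12$. It remains to show that $8\eta m<wb$.

We have $\varepsilon\eta m\le2^{-10}w$. If $b=b_0$, then $b\ge1/(8\varepsilon)$, and hence $8\eta m\le wb/16$. Otherwise $m<2(b+1)^2\le8b^2$, and
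$$(8\eta m)^2\le64\cdot\varepsilon\eta m\cdot m\le wb^2/2<(wb)^2.\qquad∎$$

### 5.1. Sampling from two urns

We use the next lemma twice: for the colors within a group, and for the bits of $\sigma$. It extends [10, Lemma 6.5], which treats urns in which about half of the balls are red.

**Lemma 5.2.** *Let $\ell,s,a,t$ be any integers with $1\le a\le\sqrt s$, $s\le\ell/2$ and $0\le t\le\ell/4$. Take two urns of $\ell$ balls, with $s-a$ and $s$ red balls respectively. The color sequences of $t$ draws without replacement from the two urns have total variation distance at most $\sqrt{12t/\ell}$.*

*Proof.* We bound the Kullback–Leibler divergence of the first law from the second. The divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(q)$ is at most
$$\frac{(p-q)^2}{q(1-q)}.\tag{5.1}$$
Suppose that the first $i<t$ draws contained $R_i\le s-a$ red balls. By (5.1), the next draw contributes at most
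$$\frac{a^2}{(s-R_i)(\ell-i-s+R_i)}\le\frac{4s}{\ell\,(s-R_i)} .$$
For the first urn, the mean and variance of $R_i$ are at most $s/4$, so $\Pr[R_i\ge s/2]\le4/s$. Since $s-R_i\ge1$, it follows that $\mathbf E[1/(s-R_i)]\le6/s$. By the chain rule the divergence is at most $24t/\ell$. Pinsker's inequality finishes the proof. ∎

### 5.2. Exposing points of a random balanced partition

Consider the following game on the random labeling $g$. A player asks whether $g(x)=g(y)$ for pairs $x\ne y$ of its choice. Initially all points are *hidden*. After each answer, the oracle *exposes* points by announcing their labels. It applies these rules in a fixed order until none exposes a new point:

1. If the answer is yes, expose $x$ and $y$.
2. Expose every point that has occurred in at least $m/10$ queries.
3. If the exposed points of a group have together at least $N/10$ occurrences in queries, expose the whole group.

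The next lemma is a version of [10, Theorem 5.4] in which the player also learns labels, as our reduction requires. Like that theorem, it is proved by switching two points.

**Lemma 5.3.** *If the player asks at most $T$ queries, the number $R$ of exposed points satisfies $\mathbf E[\min\{R,N/2\}]\le60T/m$.*

*Proof.* We may assume that the player is deterministic. There are at most $2T$ occurrences of points in queries, so rules 2 and 3 each expose at most $20T/m$ points. It therefore suffices to show the following: while fewer than $N/2$ points are exposed, a query $(x,y)$ with $x$ hidden is answered yes with conditional probability at most $10/m$.

Given the transcript, $g$ is uniform on the set $\mathcal G$ of balanced labelings that agree with the announced labels and separate every pair answered no. Indeed, exactly these labelings produce the transcript. Let $\mathcal G_1=\{g\in\mathcal G:g(x)=g(y)\}$.

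Fix $g\in\mathcal G_1$. Call a point $z\in U$ *blocked* in each of the following cases.

- It is exposed. There are fewer than $N/2$ such points.
- It is in the group of $x$. There are $\ell\le N/10$ such points.
- Its group contains a point previously queried with $x$. By rule 2, there are at most $(m/10)\ell=N/10$ such points.
- It was previously queried with a hidden point of the group of $x$. By rule 2, there are at most $N/10$ such points.
- It was previously queried with an exposed point of the group of $x$. By rule 3, and because $x$ is hidden, there are at most $N/10$ such points.

So at least $N/10$ points $z$ are not blocked. For each of them, exchanging the labels of $x$ and $z$ gives a labeling $g'\in\mathcal G$. Since $z\ne y$, we have $g'(z)=g'(y)$.

A given $g'$ therefore arises from at most $\ell$ pairs $(g,z)$: the point $z$ must lie in the group of $y$ under $g'$, and $g'$ and $z$ determine $g$. Hence $|\mathcal G_1|\cdot N/10\le\ell\,|\mathcal G|$, that is, $|\mathcal G_1|/|\mathcal G|\le10/m$. ∎

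### 5.3. Completing the proof of Theorem 1.3

Fix a constant $\gamma>0$ with $\gamma+100\sqrt{12\gamma}\le\frac1{200}$. Suppose that an algorithm Alg computes an $(\varepsilon,\eta)$-estimate with $T\le\gamma^2mN/6000$ queries. We turn it into a procedure that decides $|\sigma|$ from too few bits of $\sigma$.

*Simulating the metric.* Fix $\sigma$ and draw $g$. Independently, draw for each $i$ a uniformly random word $\omega_i$ with $\ell$ letters, of which $K-a\sigma_i$ are red and the rest blue.

Now run Alg. A query with an endpoint outside $U$ is answered directly. A query on two distinct points of $U$ is passed to the game of Section 5.2. The $h$th point of group $i$ to be exposed receives the $h$th letter of $\omega_i$ as its color. If the game answers no, the distance is 1. If it answers yes, both points are exposed and their colors determine the distance.

For the analysis, give the unused letters to the remaining hidden points of each group in increasing order. For fixed $g$ and fixed coins of Alg, this map from words to colorings is a bijection, because a coloring determines the run and hence the order of exposure. The coloring is thus uniform and independent of the coins. By Claim 5.1, the simulation distinguishes $|\sigma|=b^2$ from $|\sigma|=b^2-b$ with probability at least $\frac23$.

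Once the words and the coins are fixed, the simulation is a player in the game, and $g$ is still uniform. Lemma 5.3 and Markov's inequality give
$$\Pr[R\ge\gamma^2N]\le\frac{60T}{m\gamma^2N}\le\frac1{100}.\tag{5.2}$$

*Reading few bits.* Let $t=\lfloor\gamma\ell\rfloor$. Let $P_0$ and $P_1$ be the laws of the first $t$ letters of $\omega_i$ for $\sigma_i=0$ and $\sigma_i=1$. By Lemma 5.2 with $s=K$, their total variation distance $\theta$ is at most $\sqrt{12\gamma}$. So there are laws $P^*,P_0',P_1'$ with
$$P_0=(1-\theta)P^*+\theta P_0',\qquad P_1=(1-\theta)P^*+\theta P_1'.$$

We generate each word $\omega_i$ as follows. With probability $1-\theta$, draw its first $t$ letters from $P^*$ without reading $\sigma_i$. Otherwise read $\sigma_i$ and draw them from $P'_{\sigma_i}$. If the run of Alg ever needs letter $t+1$, read $\sigma_i$ and complete the word from its conditional law given the first $t$ letters. This does not change the distribution of the simulation.

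By Markov's inequality, more than $100\sqrt{12\gamma}\,m$ bits are read for the prefixes with probability at most $\frac1{100}$. At most $R/(t+1)$ further bits are read, and this is less than $\gamma m$ outside the event in (5.2). We abort rather than read more than $m/200$ bits. The resulting procedure is correct with probability at least $\frac23-\frac2{100}>\frac58$ for every $\sigma$ of weight $b^2$ or $b^2-b$.

*The contradiction.* Choose one of the two weights by a fair coin, and let $\sigma$ be uniform among the strings of that weight. We may assume that the procedure reads exactly $\lfloor m/200\rfloor$ distinct bits. Whichever positions it picks, the values it sees are draws without replacement from an urn of $m$ balls.

Apply Lemma 5.2 with $(m,b^2,b)$ in place of $(\ell,s,a)$. The two laws of the observed values are at distance at most $\sqrt{12/200}<\frac14$. So the procedure is correct with probability less than $\frac12+\frac18=\frac58$, a contradiction.

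Hence Alg needs more than $\gamma^2mN/6000=\Omega(nm)$ queries. ∎

## 6. Lower bound of $\Omega\big(\min\{\frac n{\varepsilon^2k},n^2\}\big)$: Proof of Theorem 1.4

All distances between distinct points in this section are 1 or 2, so the triangle inequality holds. Split $X$ into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $k'=\min\{k,|B|\}$, and fix $k'$ disjoint *blocks* in $B$, each of size $\ell=\lfloor|B|/k'\rfloor\ge n/(4k)$. A *slot* is a pair consisting of a point of $A$ and a block. There are $m=|A|k'\ge nk/6$ slots.

> **Construction of a random metric space from $q\in[\frac14,\frac12]$**
> - Each slot is *occupied* independently with probability $q$. If it is, its point of $A$ is at distance 1 from one uniformly random point of its block.
> - If $k<|B|$, all distances within $B$ are 1.
> - All other distances are 2.

*Proof of Theorem 1.4.* Let $J$ be the number of occupied slots. Every point of $A$ has at most $k$ points at distance 1. If $k<|B|$, then $c(v)=k$ for all $v\in B$, and $C=2k|A|+k|B|-J$. If $k\ge|B|$, the points of $B$ also have at most $k$ points at distance 1, and $C=2kn-2J$.

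In both cases $C+M\le4nk\le24m$. An $(\varepsilon,\eta)$-estimate thus determines $J$ to within $24\varepsilon m$. By Chebyshev's inequality, $|J-qm|\le2\sqrt m$ with probability at least $\frac{15}{16}$.

Put $\zeta=50\varepsilon+4/\sqrt m$. If $\zeta>\frac14$, then $\varepsilon=\Omega(1)$ or $n=O(1)$, and the theorem follows from Observation 2.1. Otherwise the algorithm distinguishes $q=\frac12-\zeta$ from $q=\frac12$ with probability at least $\frac23-\frac1{16}>\frac35$. By Pinsker's inequality, the divergence of its transcript under $q=\frac12-\zeta$ from its transcript under $q=\frac12$ is $\Omega(1)$.

Only a new query within a slot in which no 1 has been found can contribute to this divergence. If that slot has had $i\le\ell-1$ earlier queries, the answer is 1 with probability
$$p(q)=\frac{q}{\ell-qi}.$$
For $q\le\frac12$ we have $0\le p'(q)\le4/\ell$. Also $\frac1{2\ell}\le p(\frac12)\le\frac12$. By (5.1), the query contributes at most $(4\zeta/\ell)^2\cdot4\ell=64\zeta^2/\ell$. The number of queries is therefore
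$$\Omega(\ell/\zeta^2)=\Omega\big(\ell\cdot\min\{\varepsilon^{-2},m\}\big)=\Omega\Big(\min\Big\{\frac n{\varepsilon^2k},\,n^2\Big\}\Big).\qquad∎$$
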